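# Large deviations of empirical entropy and transfer entropy for non-regular chains: the rate function and a coalescence threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study plug-in estimators of the entropy rate and the transfer entropy rate for stationary chains on a finite alphabet $\mathcal Z$ whose transition probabilities are at least $\epsilon_0>0$. The block length diverges and is at most $C\log n$, with $C\log|\mathcal Z|<1$. We prove a joint large deviation principle at speed $n$ when the $g$-function is continuous, and also when it admits a coupling from the past whose coalescence time satisfies $\limsup_m\mathbb P(\theta\ge m)^{1/m}\le\epsilon_0$. The power of $\epsilon_0$ cannot be lowered. For every $\gamma<1$ we construct, on an alphabet depending on $\gamma$ and for small $\epsilon_0$, an exponentially $\beta$-mixing chain with $\mathbb P(\theta\ge m)\le\epsilon_0^{\gamma m}$ for which neither estimator satisfies such a principle. The rate function for transfer entropy can differ from the one suggested by the contraction principle, even for i.i.d. data.

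## 1. Introduction

The transfer entropy of Schreiber (2000) measures how much the history of a process $\boldsymbol X$ improves the prediction of a process $\boldsymbol Y$ whose own history is known. Its rate is commonly estimated from the frequencies of blocks of length $k(n)$ in a sample of length $n$. For chains with unbounded memory, $k(n)$ has to diverge.

Santana and Ferreira (2026) studied this estimator, and that of the entropy rate, for possibly discontinuous $g$-functions. They assume transition probabilities bounded below by $\epsilon_0$, a coupling from the past with integrable coalescence time $\theta$, and exponential $\beta$-mixing. They bound the probability of a fixed error by $4\exp(-cn/\log^4n)$, and they propose large deviations in the same framework as a further direction. A large deviation principle would replace their inequality by an exact exponent. We show when this improvement is available and what the exponent is.

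There are three findings, all for their range of block lengths.

1. Their assumptions do not imply a large deviation principle at speed $n$. For every $\gamma<1$ it can fail for both estimators even though $\mathbb P(\theta\ge m)\le\epsilon_0^{\gamma m}$, provided the alphabet is large and $\epsilon_0$ is small (Theorem 3).
2. For $\gamma=1$ the principle always holds. It also holds for every continuous, uniformly non-null $g$-function, and for the two chains that they simulate (Theorems 1 and 2, Example 2).
3. The natural guess for the rate function is wrong. One expects the cost of observing a transfer entropy $t$ to be the least relative entropy rate of a stationary law whose transfer entropy rate is $t$. The true cost can be smaller, and it can be finite when no such law exists (Corollary 2).

The third finding comes from samples in which $\boldsymbol X$ carries a key of low rate. Given the key, $\boldsymbol Y$ is predictable from a window of length $k(n)$. Without the key, it looks random on windows of that length.

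The closest earlier result is due to Chazottes and Gabrielli (2005). They proved a large deviation principle for empirical entropies with growing blocks, for $g$-measures with summable variations, and there the natural guess is correct. Our upper bound uses the method of types, as theirs does. For empirical means and measures, Bryc (1992) and Bryc and Dembo (1996) obtained the principle under $\psi$-mixing or superexponential mixing rates. Our coalescence condition asks only for a fixed exponential rate. Markov chains on infinite state spaces that violate the principle appear in Baxter, Jain and Varadhan (1991) and in Bryc and Dembo (1996), and our counterexample follows their idea of rare excursions at widely separated scales. Assumption (IV) below is related to the decoupling conditions of Cuneo et al. (2019) and to the approximate product property of Pfister and Sullivan (2005).

For directed information, Kontoyiannis and Skoularidou (2016) found the limit laws of the plug-in estimator for Markov chains of fixed order. Concentration under coupling from the past is developed in Gallo and Takahashi (2014) and Chazottes, Gallo and Takahashi (2026). We know of no earlier large deviation principle for transfer entropy with growing blocks, even in the i.i.d. case.

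Section 2 contains the definitions and Section 3 the results. Section 4 gives examples, Section 5 the proofs, and Section 6 some remaining questions.

## 2. Notations, definitions and preliminary notions

### 2.1. Notations

The alphabet is $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X$ and $\mathcal Y$ are finite and each has at least two elements. We write $Z_i=(X_i,Y_i)$ and $Z_i^j=(Z_i,\dots,Z_j)$. Notions that do not involve the two components are used for any finite alphabet.

Let $\mathcal M$ be the set of stationary laws on $\mathcal Z^{\mathbb Z}$, with the weak topology, and let $\nu[w]$ be the probability of the word $w$. The Hamming distance is $d_H$, and relative entropy is $D(\cdot\Vert\cdot)$. Logarithms are natural unless indicated. For $0<\eta\le1/2$, put
$$\omega(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)+\eta\log|\mathcal Z|.$$
A Hamming ball of radius $\eta n$ in $\mathcal Z^n$ has at most $e^{n\omega(\eta)}$ elements.

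### 2.2. Chains with unbounded memory

A $g$-function assigns to each left-infinite past $x$, measurably, a probability $g(\cdot\mid x)$ on $\mathcal Z$. Let $P^x$ be the law of the chain $Z_1,Z_2,\dots$ generated by $g$ from the past $x$. Throughout, $\mu\in\mathcal M$ is compatible with $g$: given $Z_{-\infty}^0=x$, the future has law $P^x$ for $\mu$-almost every $x$.

The first three assumptions are those of Santana and Ferreira.

**Assumption (I).** There is $\epsilon_0>0$ with $g(z\mid x)\ge\epsilon_0$ for all $z$ and $x$.

A *coupling from the past* consists of i.i.d. uniform variables $(U_i)_{i\in\mathbb Z}$ and an update function $\Phi$ such that $\Phi(U_0,x)$ has law $g(\cdot\mid x)$. Let $\theta_i$ be the least $j\ge0$ such that the symbol produced at time $i$ from $U_{i-j},\dots,U_i$ is the same for all pasts before time $i-j$. Write $\theta=\theta_0$. The event $\{\theta_i\ge j\}$ depends only on $U_{i-j+1}^i$.

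**Assumption (II).** There is a coupling from the past with $\mathbb E\theta<\infty$.

**Assumption (III).** The $\beta$-mixing coefficients of $\mu$ decay exponentially.

For $w\in\mathcal Z^m$, let $\bar p(w)$ be the $\mu$-essential supremum over $x$ of $P^x(Z_1^m=w)$. Our further assumption says that, up to a few errors, a word is nearly as likely after any past as after the most favourable one.

**Assumption (IV).** For every $\varepsilon>0$ there is $m\ge1$ such that, for all $w\in\mathcal Z^m$ and $\mu$-almost every $x$,
$$P^x\big(d_H(Z_1^m,w)\le\varepsilon m\big)\ge e^{-\varepsilon m}\,\bar p(w).$$

### 2.3. Entropy-based quantities

For $\nu\in\mathcal M$, define
$$a_k(\nu)=H_\nu(Y_k\mid Z_1^{k-1}),\qquad b_k(\nu)=H_\nu(X_k\mid Y_k,Z_1^{k-1}),\qquad c_k(\nu)=H_\nu(Y_k\mid Y_1^{k-1}),$$
and $h_k(\nu)=H_\nu(Z_k\mid Z_1^{k-1})=a_k(\nu)+b_k(\nu)$. These quantities are non-increasing in $k$, with limits $a,b,c,h$. Thus $h(\nu)$ and $c(\nu)$ are the entropy rates of $\boldsymbol Z$ and $\boldsymbol Y$, and
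$$T(\nu)=c(\nu)-a(\nu)$$
is the transfer entropy rate from $\boldsymbol X$ to $\boldsymbol Y$. Since $a\le c\le h=a+b$,
$$0\le T(\nu)\le b(\nu)\le H_\nu(X_0).\tag{2.1}$$

Under (I), put $\Lambda=\log(1/\epsilon_0)$ and
$$e_m(\nu)=-\frac1m\sum_{w\in\mathcal Z^m}\nu[w]\log\bar p(w)\in[0,\Lambda].$$
Successive conditioning gives $\bar p(ww')\le\bar p(w)\bar p(w')$. Hence $e(\nu):=\lim_me_m(\nu)$ exists and equals $\sup_me_m(\nu)$. Set
$$\mathcal I(\nu)=e(\nu)-h(\nu).$$
For continuous $g$, we have $e(\nu)=-\int\log g\,d\nu$, and $\mathcal I$ is the usual relative entropy rate with respect to $\mu$.

### 2.4. Plug-in estimators

For $z\in\mathcal Z^n$, let $L_z\in\mathcal M$ be the law of a uniformly chosen shift of the periodic extension of $z$. The block lengths $k=k(n)$ always satisfy
$$k(n)\to\infty,\qquad k(n)\le C\log n\ \text{ for large }n,\qquad C\log|\mathcal Z|<1.\tag{2.2}$$
The estimators of Santana and Ferreira, computed from the sample $z=Z_1^n$, are
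$$\widehat H_n=c_k(L_z),\qquad \widehat T_n=c_k(L_z)-a_k(L_z).$$
The pair $(\widehat H_n,\widehat T_n)$ lies in the triangle $\mathcal D=\{(s,t):0\le t\le s\le\log|\mathcal Y|\}$.

A sequence $V_n$ satisfies the *large deviation principle* (LDP) with a lower semicontinuous rate function $I$ if, for all open $O$ and closed $G$,
$$\liminf_n\tfrac1n\log\mu(V_n\in O)\ge-\inf_OI,\qquad\limsup_n\tfrac1n\log\mu(V_n\in G)\le-\inf_GI.$$
The speed is always $n$.

## 3. Main results

We first identify the rate function. Let $K$ be the lower semicontinuous envelope on $\mathcal D$ of
$$K_0(s,t)=\inf\big\{\mathcal I(\nu)+t-T(\nu):\ \nu\in\mathcal M,\ c(\nu)=s,\ T(\nu)\le t\big\}.$$

**Theorem 1.** *Assume (I), (IV) and (2.2). Then $(\widehat H_n,\widehat T_n)$ satisfies the LDP on $\mathcal D$ with rate function $K$. In particular, $\widehat T_n$ satisfies the LDP on $[0,\log|\mathcal Y|]$ with a continuous convex rate function $J$, given in the interior of this interval by*
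$$J(t)=\inf\big\{\mathcal I(\nu)+t-T(\nu):\ \nu\in\mathcal M,\ T(\nu)\le t\le c(\nu)\big\}.\tag{3.1}$$

**Remark 1.** Suppose that a single chain $\boldsymbol Y$ satisfies (I) and (IV). Adjoining independent fair bits $\boldsymbol X$ preserves both assumptions. If $C\log(2|\mathcal Y|)<1$, Theorem 1 therefore gives an LDP for the empirical entropy of $\boldsymbol Y$.

**Corollary 1.** *Assume (I), (II), (IV) and (2.2). Then $K$ vanishes only at $(c(\mu),T(\mu))$. For $0<\xi<a(\mu)$,*
$$\lim_{n\to\infty}-\frac1n\log\mu\big(\widehat T_n>T(\mu)+\xi\big)=J\big(T(\mu)+\xi\big)\in(0,\xi].$$

A formal application of the contraction principle would instead give
$$J_{\rm con}(t)=\inf\{\mathcal I(\nu):T(\nu)=t\}.$$

**Corollary 2.** *Let $\boldsymbol X$ be i.i.d. with a law $\pi$ of full support, and let $\boldsymbol Y$ be i.i.d. uniform and independent of $\boldsymbol X$. Under (2.2), $\widehat T_n$ satisfies the LDP with $J(t)=t$ on all of $[0,\log|\mathcal Y|]$, whereas*
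$$J_{\rm con}(t)\ge t+\inf\{D(\pi'\Vert\pi):H(\pi')\ge t\}.$$
*Thus $J_{\rm con}(t)>J(t)$ whenever $H(\pi)<t\le\log|\mathcal Y|$, and $J_{\rm con}(t)=\infty$ for $t>\log|\mathcal X|$.*

We next give sufficient conditions for (IV).

**Theorem 2.** *Assume (I). Then (IV), and hence the conclusion of Theorem 1 under (2.2), holds in each of the following cases:*

*(a) $g$ is continuous;*

*(b) $g$ admits a coupling from the past with $\limsup_m\mathbb P(\theta\ge m)^{1/m}\le\epsilon_0$.*

The last result shows that $\epsilon_0$ cannot be replaced in (b) by $\epsilon_0^\gamma$ for any $\gamma<1$.

**Theorem 3.** *For every $\gamma\in(0,1)$ there are finite alphabets $\mathcal X,\mathcal Y$ with the following property. For every sufficiently small $\epsilon_0$, there is a chain satisfying (I) with constant $\epsilon_0$, (II), (III) and*
$$\mathbb P(\theta\ge m)\le\epsilon_0^{\gamma m}\qquad(m\ge1),$$
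*such that, for every $k(n)$ satisfying (2.2), none of $\widehat T_n$, $\widehat H_n$ and the empirical entropy $h_k(L_{Z_1^n})$ of the whole chain satisfies an LDP.*

Since $\epsilon_0$ may be arbitrarily small, no exponential tail bound on $\theta$ that is independent of $\epsilon_0$ ensures an LDP.

## 4. Examples

**Example 1.** Condition (b) does not force continuity. On $\{0,1,2\}$, let $v(x)$ be the last non-zero symbol of $x$, with $v(x)=1$ if there is none. Give probability $1/4$ to each of $0$ and $v(x)$, and probability $1/2$ to the remaining symbol. This kernel is discontinuous at the all-zero past.

To update, draw $V_i$ uniformly from $\{1,2\}$ and toss a fair coin. Output $0$ if $V_i=v(x)$ and the coin shows heads, and output $V_i$ otherwise. After this step, $v=V_i$ whatever the past was. Hence $\theta\le1$.

**Example 2.** The chains simulated by Santana and Ferreira (their Examples 2 and 4) satisfy (I)–(III). Almost surely, their transitions depend only on a finite state. This state is the parity of the distance to the last $1$ in $\boldsymbol Y$, together with the last symbol of $\boldsymbol X$ in the bivariate case.

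Two suitable symbols lead from any state to any state. Therefore $P^x(Z_3^m=w_3^m)\ge\epsilon_0^2\,\bar p(w)$ almost surely, and (IV) holds. In particular, Corollary 1 gives the exact exponential order of the upper deviations in their transfer entropy experiment.

## 5. Proofs

### 5.1. Auxiliary lemmas

For a random word $W=Z_1^p$, not necessarily stationary, put
$$\mathsf A(W)=\sum_{i=1}^pH(Y_i\mid Z_1^{i-1}),\qquad\mathsf B(W)=\sum_{i=1}^pH(X_i\mid Y_i,Z_1^{i-1}),\qquad\mathsf C(W)=H(Y_1^p).$$
Then $\mathsf A(W)+\mathsf B(W)=H(W)$. If $\mathsf F$ is one of these functionals, $\mathsf F(W\mid S)$ means that each entropy is also conditioned on $S$.

**Lemma 1.** *Let $\mathsf F\in\{\mathsf A,\mathsf B,\mathsf C\}$.*

*(i) For finite-valued $S$, we have $0\le\mathsf F(W)-\mathsf F(W\mid S)\le H(S)$.*

*(ii) Deleting $j$ symbols at one end of $W$ changes $\mathsf F$ by at most $j\log|\mathcal Z|$.*

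*(iii) If $W$ and $W'$ differ at each position with probability at most $\eta\le1/2$, then $|\mathsf F(W)-\mathsf F(W')|\le p\,\omega(\eta)$.*

*Proof.* (i) The decreases of $\mathsf A$ and $\mathsf B$ are non-negative and add up to the mutual information $I(W;S)$. The decrease of $\mathsf C$ is $I(Y_1^p;S)$.

(ii) This is clear for $\mathsf C$, and for the right end. In the remaining cases, write $\mathsf F(W)=\mathsf F(Z_1^j)+\mathsf F(Z_{j+1}^p\mid Z_1^j)$ and use (i).

(iii) Regard $\mathcal X$ and $\mathcal Y$ as cyclic groups, and let $S=W'-W$. Then $H(S)\le p\,\omega(\eta)$ and $\mathsf F(W\mid S)=\mathsf F(W'\mid S)$. Apply (i). ∎

Under a stationary law, $\mathsf A(Z_1^p)=a_1+\dots+a_p$, and likewise for $\mathsf B$ and $\mathsf C$. Conditioning on the component of a mixture in (i) shows that $a,b,c$ are affine on $\mathcal M$. Hence so are $T$ and $\mathcal I$.

Now concatenate independent copies of a random word $W$ of length $p$, with a uniform random phase. By (i) and (ii), the resulting stationary law has
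$$(a,b,c)=\tfrac1p\big(\mathsf A(W),\mathsf B(W),\mathsf C(W)\big).\tag{5.1}$$

Say that $z,z'\in\mathcal Z^n$ have the same *type* if $L_z$ and $L_{z'}$ have the same $k$-marginal. The next lemma is standard (see Shields, 1996).

**Lemma 2.** *Under (2.2), there are $e^{o(n)}$ types, and the type of $z$ contains at most $|\mathcal Z|^{k}e^{nh_k(L_z)}$ words.*

*Proof.* There are at most $(n+1)^{|\mathcal Z|^k}$ types. Consider the Markov chain of order $k-1$ with a uniform initial block and the transition probabilities of $L_z$. It gives each word of this type probability at least $|\mathcal Z|^{-k}e^{-nh_k(L_z)}$. ∎

The third lemma takes the place of the Gibbs property.

**Lemma 3.** *Assume (I) and (IV).*

*(i) For all $m\le n$ and $z\in\mathcal Z^n$, we have $\mu[z]\le\exp(-ne_m(L_z)+m\Lambda)$.*

*For every $\eta\in(0,1/2)$ there is $m$ for which the following two statements hold.*

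*(ii) For all large $n$, there is a map $z\mapsto z^*$ of $\mathcal Z^n$ into itself with*
$$d_H(z,z^*)\le\eta n,\qquad\mu[z^*]\ge\exp\big(-n(e_m(L_z)+\eta)\big).$$

*(iii) For every $\nu\in\mathcal M$ there is $\nu^*\in\mathcal M$ with $e(\nu^*)\le e_m(\nu)+\eta$, whose values of $a,b,c$ are within $\omega(\eta)$ of those of $\nu$.*

*Proof.* For $1\le j\le m$, let $\Sigma_j$ be the sum of $-\log\bar p(z_i^{i+m-1})$ over $1\le i\le n-m+1$ with $i\equiv j\pmod m$. The average of $\Sigma_1,\dots,\Sigma_m$ lies between $ne_m(L_z)-m\Lambda$ and $ne_m(L_z)$. Successive conditioning gives $\mu[z]\le e^{-\Sigma_j}$ for each $j$, which proves (i).

Choose $\varepsilon\le\eta/2$ with $\varepsilon+\omega(2\varepsilon)\le\eta$, and take $m$ from (IV). Pick $j$ with $\Sigma_j\le ne_m(L_z)$, and apply (IV) successively to the blocks appearing in $\Sigma_j$. The ball of radius $\varepsilon n+2m$ around $z$ then has probability at least $e^{-\varepsilon n-\Sigma_j}$. For large $n$ this radius is at most $2\varepsilon n$. Taking for $z^*$ a most probable word of the ball proves (ii).

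For (iii), draw $z$ from the $n$-marginal of $\nu$. The mean periodic empirical measure of the pair $(z,z^*)$ is a stationary law on $(\mathcal Z\times\mathcal Z)^{\mathbb Z}$. Take a subsequential limit as $n\to\infty$. It couples $\nu$ with some $\nu^*\in\mathcal M$, with disagreement probability at most $\eta$ at each site. Lemma 1(iii) gives the claim about $a,b,c$. For each $m'$, statements (i) and (ii) give
$$e_{m'}(L_{z^*})\le e_m(L_z)+\eta+m'\Lambda/n.$$
Take expectations, pass to the limit, and then take the supremum over $m'$. ∎

### 5.2. Proof of Theorem 1: the upper bound

Fix $\eta\in(0,1/2)$, take $m$ from Lemma 3, and write $\omega=\omega(\eta)$. Let $n$ be large enough that $k\ge m$. Given $z\in\mathcal Z^n$, write $\hat a,\hat b,\hat c$ for the values of $a_k,b_k,c_k$ at $L_z$. We associate two stationary laws with $z$.

Let $\nu_0$ be the stationary Markov chain of order $k-1$ with the same $k$-marginal as $L_z$. Then
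$$a(\nu_0)=\hat a,\qquad b(\nu_0)=\hat b,\qquad c(\nu_0)\le\hat c,\qquad e_m(\nu_0)=e_m(L_z).$$
Let $\nu_1$ be the concatenation, with uniform phase, of independent words drawn from that $k$-marginal. By (5.1) and the monotonicity of $a_j,b_j,c_j$,
$$a(\nu_1)\ge\hat a,\qquad b(\nu_1)\ge\hat b,\qquad c(\nu_1)\ge\hat c,\qquad e_m(\nu_1)\le e_m(L_z)+m\Lambda/k.$$

Choose a mixture $\nu$ of $\nu_0$ and $\nu_1$ with $c(\nu)=\hat c$, and take $\nu^*$ from Lemma 3(iii). Set
$$s'=c(\nu^*),\qquad a'=\min\{\hat a,a(\nu^*)\},\qquad t'=s'-a'.$$
Then $T(\nu^*)\le t'\le s'$ and $\hat a-\omega\le a'\le\hat a$. In particular, $(s',t')\in\mathcal D$ is within $2\omega$ of $(\widehat H_n,\widehat T_n)$ in the maximum norm. Moreover,
$$K(s',t')\le e(\nu^*)-b(\nu^*)-a'\le e_m(L_z)-h_k(L_z)+\eta+2\omega+m\Lambda/k.$$

By Lemmas 2 and 3(i), the type of $z$ has probability at most
$$\exp\big(-n(e_m(L_z)-h_k(L_z))+o(n)\big),$$
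uniformly in $z$. Let $G\subset\mathcal D$ be closed, and let $G'$ be its closed $2\omega$-neighbourhood in $\mathcal D$. Summing over types gives
$$\limsup_n\tfrac1n\log\mu\big((\widehat H_n,\widehat T_n)\in G\big)\le-\inf_{G'}K+\eta+2\omega.$$
Let $\eta\to0$. The upper bound follows because $\mathcal D$ is compact and $K$ is lower semicontinuous. ∎

### 5.3. Proof of Theorem 1: the lower bound

Fix $\nu\in\mathcal M$ and put $s=c(\nu)$. Let $T(\nu)\le t\le s$, and put $\alpha=s-t\in[0,a(\nu)]$. Note that
$$\mathcal I(\nu)+t-T(\nu)=e(\nu)-b(\nu)-\alpha.$$
Let $q\ge2$ be an integer so large that $C(1+\frac1{4q})\log|\mathcal Z|<1$. Constants in $O(1/q)$ will depend only on $|\mathcal Z|$ and $\epsilon_0$.

For all large $n$, we construct a set of words on which
$$c_k=s+O(1/q),\qquad a_k=\alpha+O(1/q),\tag{5.2}$$
and whose probability is at least
$$\exp\big(-n[e(\nu)-b(\nu)-\alpha+O(1/q)]\big).\tag{5.3}$$
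Letting $q\to\infty$ then proves the lower bound, since $K$ and $K_0$ have the same infimum over each open set.

Choose $\eta<1/4$ with $\omega(2\eta)\le q^{-2}$, and take $m$ from Lemma 3.

**Step 1: separating the randomness of the two components.** Take $p\ge qm$ large, and let $P$ be a rational law on $\mathcal Z^p$ close to the $p$-marginal of $\nu$. For $W\sim P$, we can ensure that $\mathsf A(W)/p$, $\mathsf B(W)/p$ and $\mathsf C(W)/p$ are within $1/q$ of $a(\nu)$, $b(\nu)$ and $c(\nu)$, and that
$$-\frac1{pm}\,\mathbb E\sum_{i=1}^{p-m+1}\log\bar p(W_i^{i+m-1})\le e(\nu)+\frac1q.\tag{5.4}$$

Take a large $R$ such that $RP$ is integer-valued. Let $\mathcal T$ be the set of sequences of $R$ words of length $p$ with empirical law $P$, viewed as words of length $pR$.

We encode an element of $\mathcal T$ by lists of successors, a classical device for Markov chains (see Billingsley, 1961).

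- For each word $w$ of length $0\le|w|<p$, take in order those of the $R$ words that begin with $w$. List the $\mathcal Y$-components of their next symbols.
- For each pair $(w,y)$, take those of these words whose next $\mathcal Y$-component is $y$. List the corresponding $\mathcal X$-components.

The length and composition of every list are fixed by $P$ and $R$. Let $\mathcal U$ and $\mathcal V$ be the sets of all families of lists of the first and second kind with these compositions.

The encoding is a bijection from $\mathcal T$ onto $\mathcal U\times\mathcal V$. Indeed, by induction on $j$, any choice of lists determines the first $j$ symbols of all $R$ words, and these prefixes have the correct empirical law.

The encoding is also causal, because the position reached in each list is determined by the preceding symbols. Thus each $Y_i$ is a function of the element of $\mathcal U$ and of $Z_1^{i-1}$. Each $X_i$ is a function of the element of $\mathcal V$, of $Z_1^{i-1}$ and of $Y_i$.

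By Stirling's formula,
$$\log|\mathcal U|=R\,\mathsf A(W)+o(R),\qquad\log|\mathcal V|=R\,\mathsf B(W)+o(R).$$
The projection of $\mathcal T$ onto its $\mathcal Y$-components has fibres of equal size, by permutation symmetry. Its image has $e^{R\,\mathsf C(W)+o(R)}$ elements.

**Step 2: frames.** Let $u=\lfloor\log_2|\mathcal U|\rfloor$, and identify a subset of $\mathcal U$ with $\{0,1\}^u$. Since $0\le\alpha\le a(\nu)$ and $R$ is large, there is an integer $v\in[0,u/q]$ with
$$\frac{(u-qv)\log2}{pR}=\alpha+O(1/q).$$
Put $M=pR+v$, so that $v/M=O(1/q)$. A *frame* is a word of length $M$ specified by
$$(\sigma,\sigma',\beta,\kappa)\in\{0,1\}^{qv}\times\{0,1\}^{u-qv}\times\mathcal V\times\{0,1\}^v.$$
It begins with the element of $\mathcal T$ encoded by $((\sigma,\sigma'),\beta)$. Its last $v$ symbols have a fixed $\mathcal Y$-component, and their $\mathcal X$-components spell the *key* $\kappa$. This is where $|\mathcal X|\ge2$ is used. A frame determines its four parameters.

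If the four parameters of a random frame $F$ are independent, then
$$\mathsf A(F)=H(\sigma,\sigma').\tag{5.5}$$
To see this, note that causality gives $\mathsf B(F\mid\beta,\kappa)=0$. Hence
$$\mathsf A(F)\ge\mathsf A(F\mid\beta,\kappa)=H(F\mid\beta,\kappa)=H(\sigma,\sigma').$$
In the same way, $\mathsf B(F)\ge H(\beta,\kappa)$. The two lower bounds add up to $H(F)$, so both are equalities.

For a uniform frame $F$, define
$$s_*=\frac{\mathsf C(F)}M,\qquad\alpha_*=\frac{(u-qv)\log2}M,\qquad h_*=\alpha_*+\frac{\log|\mathcal V|+v\log2}M.$$
The initial part of $F$ is uniform on at least half of $\mathcal T$. So $\mathsf C(F)$ is within $\log2$ of the logarithm of the size of the projection of $\mathcal T$. For large $R$, it follows that
$$s_*=s+O(1/q),\qquad\alpha_*=\alpha+O(1/q),\qquad h_*=\alpha+b(\nu)+O(1/q).\tag{5.6}$$
None of the choices made so far depends on $n$.

**Step 3: a law adapted to the block length.** Put
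$$d=\Big\lfloor\frac{k}{M(q+1/2)}\Big\rfloor,\qquad r=qd.$$
Let $F_1,\dots,F_r$ be independent uniform frames. For $i>r$, draw $\sigma_i',\beta_i,\kappa_i$ uniformly and independently, and set
$$\sigma_i=\sigma_{i-r}\oplus(\kappa_{i-d},\kappa_{i-2d},\dots,\kappa_{i-qd}),\tag{5.7}$$
where $\oplus$ is addition modulo 2.

The variable $\sigma_1$ acts as a one-time pad in $\sigma_{r+1}$. Hence $F_2,\dots,F_{r+1}$ are again independent and uniform, and the frames form a stationary Markov chain of order $r$. Extend it to all of $\mathbb Z$ and concatenate the frames with a uniform phase. Call the resulting law $\lambda\in\mathcal M$.

Let $r\le l\le r+d$. In (5.7), the indices $i=r+1,\dots,r+d$ use each of $\kappa_1,\dots,\kappa_r$ exactly once. Therefore the triples $(\sigma_i,\sigma_i',\beta_i)$, $1\le i\le r+d$, are independent and uniform. They determine the $\mathcal Y$-components of their frames, so
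$$\mathsf C(F_1\cdots F_l)=lMs_*.$$
On the other hand, $\sigma_i$ is determined by the earlier frames when $i>r$. Applying (5.5) conditionally on the earlier frames gives
$$\mathsf A(F_1\cdots F_l)=ru\log2+(l-r)M\alpha_*=rqv\log2+lM\alpha_*.$$

Lemma 1(i) accounts for the phase, and Lemma 1(ii) for incomplete frames. Under $\lambda$, uniformly for $Mr\le j\le M(r+d)$, we obtain
$$\mathsf C(Z_1^j)=js_*+o(k),\qquad\mathsf A(Z_1^j)=rqv\log2+j\alpha_*+o(k).\tag{5.8}$$
Put $\Delta=\lfloor k/(4q)\rfloor$ and $k'=k+\Delta$. For large $n$, the range of $j$ in (5.8) contains $[k-\Delta,k+\Delta]$.

**Step 4: the words.** Cut $\{1,\dots,n\}$ into intervals of length $k^2$, the last one possibly shorter. Fill these intervals with independent samples from $\lambda$, and call the result $\zeta$.

All but $o(n)$ of the cyclic windows of length $k'$ lie within one interval, and these have the $k'$-marginal of $\lambda$ as their law. Each window is independent of all but at most $5k^2$ windows. Thus
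$$\operatorname{Var}L_\zeta[w]\le\frac{5k^2}{n}\,\mathbb EL_\zeta[w]\qquad(w\in\mathcal Z^{k'}).$$
By the Cauchy–Schwarz inequality and the choice of $q$,
$$\sum_{w\in\mathcal Z^{k'}}\mathbb E\big|L_\zeta[w]-\mathbb EL_\zeta[w]\big|\le\big(5k^2|\mathcal Z|^{k'}/n\big)^{1/2}\longrightarrow0.$$
Let $\mathcal S$ be the set of possible values $z$ of $\zeta$ for which the $k'$-marginals of $L_z$ and $\lambda$ are within $\eta$ in total variation. Then $\mathbb P(\zeta\in\mathcal S)\ge1/2$ for large $n$. We show that $\{z^*:z\in\mathcal S\}$ satisfies (5.2) and (5.3).

For $z\in\mathcal S$, the $k'$-marginals of $L_{z^*}$ and $\lambda$ can be coupled with disagreement probability at most $2\eta$ at each site. By Lemma 1(iii), the relations (5.8) hold under $L_{z^*}$ for $|j-k|\le\Delta$, with an additional error of at most $2k/q^2$. Since $a_j(L_{z^*})$ is non-increasing in $j$,
$$\frac{\mathsf A(Z_1^{k+\Delta})-\mathsf A(Z_1^k)}\Delta\le a_k(L_{z^*})\le\frac{\mathsf A(Z_1^k)-\mathsf A(Z_1^{k-\Delta})}\Delta,$$
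where $\mathsf A$ is computed under $L_{z^*}$. Both outer terms equal $\alpha_*+O(1/q)$. The same argument applies to $c_k$ and $\mathsf C$. With (5.6), this proves (5.2).

Given the phase and the earlier frames, a frame is uniform on $e^{Mh_*}$ values. Only $o(n)$ symbols of $\zeta$ lie outside complete frames. Hence $\mathbb P(\zeta=z)\le e^{-nh_*+o(n)}$ for every $z$, and
$$|\mathcal S|\ge e^{nh_*-o(n)}.$$

For $z\in\mathcal S$, the $p$-words within complete frames have empirical law exactly $P$. The proportion of $m$-windows not contained in such a word is at most $m/p+v/M+o(1)$. By (5.4),
$$e_m(L_z)\le e(\nu)+O(1/q).$$
Finally, the map $z\mapsto z^*$ is at most $e^{n\omega(\eta)}$-to-one. Lemma 3(ii) and (5.6) now give (5.3). This proves the joint LDP.

By projection, $\widehat T_n$ satisfies the LDP with $J(t)=\min_sK(s,t)$. By compactness, $J$ is the lower semicontinuous envelope of the right side of (3.1). That function is convex, because $\mathcal I$, $T$ and $c$ are affine. It is bounded, because $\mathcal I$ is bounded and the uniform i.i.d. law is always admissible. Its envelope is therefore continuous and convex, and agrees with it in the interior. ∎

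### 5.4. Proof of Corollary 1

Fix $\nu\in\mathcal M$ and $\eta\in(0,1/2)$. Draw $z$ from the $n$-marginal of $\nu$, and let $Q_n$ be the law of $z^*$. Its entropy is at least $n(h(\nu)-\omega(\eta))$. Writing $\mu_n$ for the $n$-marginal of $\mu$, Lemma 3(ii) gives
$$0\le\tfrac1nD(Q_n\Vert\mu_n)\le\mathcal I(\nu)+\eta+\omega(\eta)+o(1).\tag{5.9}$$
Hence $\mathcal I\ge0$. Also $\bar p(w)\ge\mu[w]$, so $\mathcal I(\mu)=0$.

We show that $\mu$ is the only zero. Under (II), Corollary 1 of Gallo and Takahashi (2014) states that a function $f$ on $\mathcal Z^n$ with coordinate oscillations $\delta_i$ satisfies
$$\mu(|f-\mathbb Ef|>\varepsilon)\le4\exp\Big(-\frac{2\varepsilon^2}{9(1+\mathbb E\theta)^2\sum_i\delta_i^2}\Big).$$
Fix a word $w$ and $\varepsilon>0$. The set $G=\{z:|L_z[w]-\mu[w]|>\varepsilon\}$ then has $\mu_n(G)\le e^{-c_0n}$ for some $c_0>0$ and all large $n$. The entropy inequality gives $Q_n(G)\le(D(Q_n\Vert\mu_n)+\log2)/(c_0n)$. If $\mathcal I(\nu)=0$, then (5.9) yields
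$$|\nu[w]-\mu[w]|\le|w|\eta+\varepsilon+(\eta+\omega(\eta))/c_0.$$
Letting $\eta\to0$ and then $\varepsilon\to0$ shows that $\nu=\mu$.

Suppose that $K(s,t)=0$. There are laws $\nu_j$ with $\mathcal I(\nu_j)\to0$, $c(\nu_j)\to s$ and $T(\nu_j)\to t$. Both $e$ and $\mathcal I$ are lower semicontinuous. Hence $\nu_j\to\mu$ and $\liminf_jh(\nu_j)\ge e(\mu)=h(\mu)$.

The functions $a$, $b$, $c$ and $h-c=\inf_pH(X_1^p\mid Y_1^p)/p$ are upper semicontinuous. Since $h=a+b=c+(h-c)$, each of them converges along $\nu_j$ to its value at $\mu$. Thus $(s,t)=(c(\mu),T(\mu))$.

It follows that $J$ vanishes only at $T(\mu)$. Its continuity and convexity give the stated limit. Taking $\nu=\mu$ in (3.1) gives $J(T(\mu)+\xi)\le\xi$. ∎

### 5.5. Proof of Corollary 2

Assumptions (I) and (IV) are immediate. Let $\nu\in\mathcal M$, and let $\pi'$ be the law of $X_0$ under $\nu$. By (2.1),
$$\mathcal I(\nu)=\big(\log|\mathcal Y|-a(\nu)\big)+\big(H(\pi')-b(\nu)\big)+D(\pi'\Vert\pi)\ge T(\nu)+D(\pi'\Vert\pi).$$
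So (3.1) gives $J(t)\ge t$, and $\nu=\mu$ gives equality. Continuity covers the endpoints. If $T(\nu)=t$, then $H(\pi')\ge t$ by (2.1), which proves the bound on $J_{\rm con}$. ∎

### 5.6. Proof of Theorem 2

(a) The function $\log g$ is uniformly continuous. Hence $P^x(Z_1^m=w)\le e^{o(m)}P^{x'}(Z_1^m=w)$, uniformly in $x,x'$ and $w$. This implies (IV).

(b) The idea is that a past can influence a long stretch only if the coupling fails to coalesce there. Forcing the symbols of that stretch one at a time is, on the exponential scale, no more expensive.

Fix $\varepsilon>0$ and put $\rho=e^{\varepsilon/2}\epsilon_0$. Choose $\ell\ge1$ with
$$\sum_{j\ge\ell}\rho^{-j}\,\mathbb P(\theta\ge j)\le1.$$
Mark time $0$. After a marked time $i$, mark the first $l\ge i+\ell$ with $\theta_l\ge l-i$, if there is one. Whether $i$ is marked depends only on $U_1^i$. The probability $u_i$ of this event therefore satisfies
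$$u_0=1,\qquad u_i\le\sum_{j=\ell}^iu_{i-j}\,\mathbb P(\theta\ge j)\quad(i\ge1).$$
By induction, $u_i\le\rho^i$.

Fix $w\in\mathcal Z^m$. For $0\le i\le m$, let $E_i$ be the event that, for each $l\in[i+\ell,m]$, we have $\theta_l<l-i$ and the common symbol produced at time $l$ is $w_l$. This event depends only on $U_{i+1}^m$.

If the trajectory from a past $x$ spells $w$, then $E_i$ occurs for the last marked time $i\le m$. By independence,
$$P^x(Z_1^m=w)\le\sum_{i=0}^m\rho^i\,\mathbb P(E_i).$$
The trajectory from any past $x'$ begins with $w_1^i$ with probability at least $\epsilon_0^i$, independently of $E_i$. When both events occur, it differs from $w$ in fewer than $\ell$ places. Thus
$$\epsilon_0^i\,\mathbb P(E_i)\le P^{x'}\big(d_H(Z_1^m,w)<\ell\big).$$
Combining the two bounds, we obtain
$$\bar p(w)\le(m+1)e^{\varepsilon m/2}\,P^{x'}\big(d_H(Z_1^m,w)<\ell\big).$$
For large $m$, this gives (IV). ∎

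### 5.7. Proof of Theorem 3

**The chain.** Choose an integer $Q\ge1$ such that $\chi=Q/(Q+1)$ satisfies $\chi^2>\gamma$. Put $\delta=1/(8(Q+1)^2)$, and choose $N$ with
$$\log2+(1-\delta)\log(N+1)<\log N-1.\tag{5.10}$$
Let $\mathcal X=\mathcal Y=\{0,\dots,N\}$, $o=(0,0)$ and $r_j=(j!)^2$. Call the symbols other than $o$ *rare*.

A past is *active* if, for some $j\ge1$ and some $\ell\in[Qr_j,2Qr_j)$, it ends with $r_j$ copies of $o$ followed by $\ell$ rare symbols. A time is active if the past before it is active. Each rare symbol has probability $\epsilon_0^\chi$ after an active past, and probability $\epsilon_0$ after any other past. The symbol $o$ receives the remaining mass.

Take $\epsilon_0$ so small that $\varrho=(|\mathcal Z|-1)\epsilon_0^\chi\le1/2$. Then (I) holds.

**Coalescence.** Let the update produce a rare symbol exactly when $U_i\le1-g(o\mid x)$. Divide that interval equally among the rare symbols, in a fixed order. The update then depends on $x$ only through whether $x$ is active. Call time $i$ *open* if $U_i\le\varrho$, and *closed* otherwise. A closed time always produces $o$.

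Suppose that fewer than $\chi m$ of the times $1,\dots,m$ are open. Consider the walk started at $0$ that moves by $+1$ at open times and by $-Q$ at closed times. It ends below zero. Let $i\in[0,m)$ be the last time at which it attains its maximum. Then every interval $(i,l]$ with $i<l\le m$ has fewer than $Q$ times as many open times as closed ones. In particular, time $i+1$ is closed.

We claim that the symbols in $(i,m]$ do not depend on the initial past. Assume this for $(i,l]$, and let $\ell$ be the length of the run of rare symbols ending at $l$. This run lies in $(i,l]$ and consists of open times. It is therefore preceded by more than $\ell/Q$ known symbols. These suffice to decide whether time $l+1$ is active, which proves the claim by induction.

Thus $\theta_m<m$. For small $\epsilon_0$, we conclude that
$$\mathbb P(\theta\ge m)\le2^m\varrho^{\chi m}\le\big(2|\mathcal Z|\epsilon_0^{\chi^2}\big)^m\le\epsilon_0^{\gamma m}.$$

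Let $\mu$ be the law of the stationary sequence of coalesced values. Activity is decided by a finite suffix of any past containing $o$. Hence this sequence obeys the update rule almost surely, and $\mu$ is compatible with $g$. Assumption (II) holds. The coupling bounds the $\beta$-mixing coefficient at lag $n$ by $\sum_{m\ge n}\mathbb P(\theta\ge m)$, which gives (III).

Let $V_n$ be any one of $\widehat T_n$, $\widehat H_n$ and $\frac12h_k(L_{Z_1^n})$. We compare two sequences of sample sizes.

**Sample sizes $n=2Qr_j$.** Let $z\in\mathcal Z^n$ consist of rare symbols. If $z$ is preceded by $r_j$ copies of $o$, then every time in its second half is active. Hence
$$\mu[z]\ge2^{-r_j}\epsilon_0^{n(1+\chi)/2}\ge p_1^n,\qquad p_1:=\tfrac12\,\epsilon_0^{\,1-1/(2Q+2)}.$$

Some such word has $V_n\ge\log N-o(1)$. For the whole chain, this follows from Lemma 2 on the alphabet $\{1,\dots,N\}^2$. For the other two estimators, Lemma 2 gives $y\in\{1,\dots,N\}^n$ with empirical conditional entropy $\log N-o(1)$. Taking $x_i=y_{i+1}$ cyclically then makes $a_k=0$. Therefore
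$$\limsup_n\tfrac1n\log\mu\big(V_n\ge\log N-\tfrac12\big)\ge\log p_1.\tag{5.11}$$

**Sample sizes $n=jr_j$.** Here $r_j/n\to0$ and $r_{j+1}/n\to\infty$. If $o$ has frequency $f$ in the sample, bounding by one-symbol entropies gives
$$V_n\le\log2+(1-f)\log(N+1).$$
By (5.10), the event $V_n>\log N-1$ forces $f\le\delta$.

Activity in $[1,n]$ caused by an index larger than $j$ requires $Qr_{j+1}$ consecutive open times. This has probability at most $n2^{-Qr_{j+1}}$, which is superexponentially small in $n$. Exclude this event.

Assign each active time to the maximal run of $o$'s that precedes its run of rare symbols. A run of $o$'s of length $l$ receives at most $2Ql$ active times. Among the runs that receive an active time in $[1,n]$, at most one starts before time $1$, and it receives at most $2Qr_j$ such times. If $f\le\delta$ and $j$ is large, the number of active times in $[1,n]$ is therefore at most
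$$2Q\delta n+2Qr_j\le(2Q+1)\delta n.$$

It follows that at least $(1-(2Q+2)\delta)n=(1-\frac1{4Q+4})n$ times are inactive and produce a rare symbol. Each of them has $U_i\le|\mathcal Z|\epsilon_0$. A union bound over the set of these times gives
$$\liminf_n\tfrac1n\log\mu\big(V_n>\log N-1\big)\le\log p_2,\qquad p_2:=2|\mathcal Z|\,\epsilon_0^{\,1-1/(4Q+4)}.\tag{5.12}$$

For small $\epsilon_0$ we have $p_2<p_1$. But the closed half-line in (5.11) is contained in the open half-line in (5.12). An LDP would therefore force the left side of (5.11) to be at most the left side of (5.12), a contradiction. ∎

## 6. Final remarks

Assumptions (I)–(III) give concentration of the plug-in estimators, but they do not guarantee a large deviation principle. Among conditions of the form $\mathbb P(\theta\ge m)\le\epsilon_0^{\gamma m}$, with one value of $\gamma$ for all finite alphabets, those with $\gamma\ge1$ guarantee it and the others do not.

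Two questions remain. The alphabet in Theorem 3 grows as $\gamma\to1$, and we have not determined the critical exponent for a fixed alphabet. Also, the failure that we exhibit occurs far from the true values of the rates. We do not know whether (I)–(III) ensure exact exponents for all sufficiently small deviations.
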